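# Bayesian Tree Search for Branching Road Networks: Linear Expected Time up to the Recovery Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** *A Bayesian model specifies an ensemble of problem instances. One can ask whether every ensemble whose target is recoverable also admits a fast search. We answer this question for road networks, modelled by replacing the single road of Geman and Jedynak with a supercritical branching process in a tree with discrete observations. The answer depends on an order parameter $K^*\ge0$. If $K^*=0$, no list comparable in size to the network contains a non-vanishing fraction of it. If $K^*>0$, a pruned search traces the network and approximates its posterior marginals to any fixed accuracy, in expected time linear in the expected size of the network. The transition does not occur where the mean reward changes sign. If roads fork in two with a small probability $b$ per segment, it occurs at mean reward $-(1+o(1))\,\sigma\sqrt{6b}$, where $\sigma^2$ is the variance of the reward of a segment. On the recoverable side of this window, the least possible cost per segment is $\exp\Theta(b^{-1/2}\log(1/b))$.*

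Keywords: (I) Heuristic Search, (II) Order Parameters and Phase Transitions, (III) Branching Processes, (IV) Bayesian Computer Vision.

## 1 Introduction

The ensemble defined by a prior and a likelihood poses two questions. When do the data determine the target? When can the target be found without looking at most of the data?

Coughlan and Yuille (2002) studied these questions for the model of Geman and Jedynak (1996), in which one road is hidden in a tree of noisy edge responses. Detectability is governed by the mean reward $K$ of a road segment (Yuille, Coughlan, Wu and Zhu 2001). Coughlan and Yuille proved that A* takes linear expected time under a condition stronger than $K>0$. This left a range of ensembles in which the road is visible but the search has no guarantee. They closed by suggesting models with several roads.

Roads, rivers and blood vessels fork. We therefore let the target be a branching process with $m>1$ children per segment on average. In $N$ levels of a $Q$-ary tree it has on the order of $m^N$ segments, hidden among on the order of $Q^N$. We prove three results about this ensemble.

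1. **Recoverability and linear-time search have the same threshold** (Theorems 1, 2 and 5). Either the total evidence for the network stays bounded as $N\to\infty$ and recovery is impossible, or the network can be traced in expected time $O(m^N)$. No further condition on the ensemble is needed. This extends to irreducible supercritical stochastic grammars (Theorem 7).

2. **The threshold is not $K=0$** (Theorems 6 and 8). We characterize the priors for which arbitrarily faint networks are recoverable. When forks and dead ends are rare, we locate the transition to leading order. For two-way forks of probability $b$ it lies at $-\sigma\sqrt{6b}$.

3. **Rare forks make the search expensive** (Theorem 9). On the recoverable side of the window $K=O(\sqrt b)$, the best constant in the linear cost is $\exp\Theta(b^{-1/2}\log(1/b))$. The lower bound covers all adaptive algorithms.

The threshold moves because an observer need not explain the whole network. It can select the parts where the responses happen to be favourable. Along one road with $K<0$ this selection gives a bounded gain. In a network, the gains from different branches add at every fork, and beyond a certain point they grow without limit.

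Three lines of earlier work are close to ours.

Firstly, thresholds for a single path in a tree were obtained by Arias-Castro, Candès, Helgason and Zeitouni (2008) and by Lev, Peled and Peres (2015); see also Kim and Lamacraft (2024). In sequential decoding, which is also a search for one path, linear expected time is lost at the cutoff rate, generally well before capacity (Jacobs and Berlekamp 1967, Arıkan 1996). Our first result shows that branching removes this kind of gap. Our cost lower bound adapts the idea of Jacobs and Berlekamp. Pruning by lookahead was analyzed by Karp and Pearl (1983).

Secondly, trees planted in random graphs have been studied under different observation models (Massoulié, Stephan and Towsley 2019, Chen, Dhara and Lonkar 2026). Divergence of a relative entropy also serves as a detectability criterion for correlated trees (Ganassali, Lelarge and Massoulié 2024).

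Thirdly, we reduce the location of the threshold to a max-type recursion (Aldous and Bandyopadhyay 2005). Related recursions describe depinning (Derrida and Retaux 2014) and parking on trees. Parking thresholds are known for critical trees (Curien and Hénard 2022), the binary tree (Aldous, Contat, Curien and Hénard 2023) and geometric trees (Chen and Contat 2024). We need real weights on a slowly branching supercritical tree, and we treat that case directly. The device of eliminating an unknown boundary term between a generating function and its derivative goes back to Collet, Eckmann, Glaser and Martin (1984).

Section (2) defines the model, the order parameter and the search. Section (3) proves linear expected time, and Section (4) extends it to grammars. Section (5) treats rare forks, using Appendices A and B.

## 2 Problem Formulation

### 2.1 Tree Search for a Road Network

The nodes of a $Q$-ary tree are called *segments*. A segment $v$ has depth $|v|$ and children $v1,\dots,vQ$. Its subtree includes $v$ itself.

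Let $\pi$ be a distribution on subsets of $\{1,\dots,Q\}$. The *network* $T$ contains the root. Each $v\in T$ independently draws $S_v\sim\pi$, and its children $vi$ with $i\in S_v$ join $T$. The empty set is a dead end. Throughout we assume
$$m=E|S_v|>1 .$$

Given $T$, the observations $y_v$ are independent, with law $P_{on}$ on $T$ and $P_{off}$ elsewhere. These are distinct, strictly positive distributions on a finite alphabet. Put $L=P_{on}/P_{off}$. We write $E_0$ for expectation when all observations have law $P_{off}$. Logarithms are natural.

The data $Y$ are the observations at depths $0,\dots,N-1$. The *height* of $v$ is $N-|v|$. Let $T^N$ be the part of $T$ at these depths, let $Z_n$ be the number of network segments at depth $n$, and let
$$V_N=E|T^N|=\frac{m^N-1}{m-1}.$$
The variance formula for branching processes gives $EZ_n^2\le(1+\frac{Q^2}{m-1})m^{2n}$, and hence
$$E|T^N|^2\le\Big(1+\frac{Q^2}{m-1}\Big)V_N^2. \tag{1}$$

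An algorithm knows the ensemble and may read observations adaptively, in any order. Its running time counts reads and arithmetic operations.

### 2.2 Can the Network Be Found? The Order Parameter

The first $n$ levels of the subtree of $v$ give a likelihood ratio $\Lambda_v^n$ for "$v\in T$" against "$v\notin T$". It satisfies
$$\Lambda^0_v=1,\qquad \Lambda_v^{n+1}=L(y_v)\sum_S\pi(S)\prod_{i\in S}\Lambda^n_{vi}. \tag{2}$$
We omit the subscript at the root. The *evidence* $D_n=E\log\Lambda^n$ is a Kullback–Leibler divergence, so it is nonnegative and nondecreasing in $n$.

The *reward* of a network segment and its mean are
$$\xi_v=\log L(y_v)+\log\pi(S_v),\qquad K=E\xi_v=D(P_{on}\|P_{off})-H(\pi),$$
where $H$ is entropy. If $\pi$ were concentrated on singletons, $K$ would be the single-road order parameter. Keeping only the true term in (2) gives, for $v\in T$,
$$\log\Lambda_v^{n+1}\ge\xi_v+\sum_{i\in S_v}\log\Lambda_{vi}^n. \tag{3}$$

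**Theorem 1.** *The numbers $K_n=m^{-n}\{K+(m-1)D_n\}$ are nondecreasing, with $K_0=K$. Their limit is*
$$K^*=\lim_{N\to\infty}D_N/V_N\ \ge0 .$$
*Thus $K^*>0$ if and only if some $K_n>0$. If $K^*=0$, then $D_N\le-K/(m-1)$ for all $N$.*

Proof. Taking expectations in (3) gives $D_{n+1}\ge K+mD_n$, which rearranges to $K_{n+1}\ge K_n$. Convexity of the divergence gives $D_n\le V_nD_1$, so the limit is finite. The remaining statements follow from the definition of $K_n$. ∎

Since $D_1>0$, we already have $K^*>0$ when $K=0$. We next show that bounded evidence rules out even a very weak form of recovery. Write $\mu(v)=P(v\in T\mid Y)$.

**Theorem 2.** *Suppose $K^*=0$. Let $G_N$ be any set of segments of depth less than $N$, computed from $Y$, with $E|G_N|\le V_Ne^{o(\sqrt N)}$. Then $E|G_N\cap T|=o(V_N)$.*

Proof. For any $x\ge1$,
$$E|G_N\cap T|=E\sum_{v\in G_N}\mu(v)\le e^{-x}E|G_N|+\sum_{|v|<N}P\{v\in T,\ \mu(v)>e^{-x}\}.$$
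Since $P\{\Lambda^N<u\}\le u$, we have $E|\log\Lambda^N|\le D_N+2$, which is bounded. By Markov's inequality, Cauchy–Schwarz and (1), the event $|\log\Lambda^N|>x$ contributes $O(V_N/\sqrt x)$ to the last sum.

Off that event, $\mu(v)>e^{-x}$ forces $\log(\mu(v)\Lambda^N)\in[-2x,x]$. Every network containing $v$ contains the path from the root to $v$. By Bayes' rule, $\mu(v)\Lambda^N$ is therefore the product of $L(y_u)$ along this path, times a function of the other observations.

Given $v\in T$, the observations on the path are i.i.d. with law $P_{on}$ and are independent of the others. Moreover, $\log L$ is not constant. The Berry–Esseen theorem bounds the conditional probability of falling in the interval by $Cx/\sqrt{|v|+1}$. Summing over $v$ gives
$$\frac{E|G_N\cap T|}{V_N}\le\frac{e^{-x}E|G_N|}{V_N}+\frac C{\sqrt x}+\frac{Cx}{\sqrt N}.$$
Choose $x\to\infty$ with $x=o(\sqrt N)$, large enough that the first term vanishes. ∎

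### 2.3 Pruning by Lookahead

The search has two parameters, an integer $h_0\ge1$ and a number $\alpha\in(0,1]$. A segment of height $h\ge h_0$ is examined by a *test*, which uses only the first
$$d(h)=h_0+\lfloor\alpha(h-h_0)\rfloor$$
levels of its subtree. We test the root. Whenever a segment of height greater than $h_0$ passes, we test its children. The output $G$ consists of the segments that were tested and passed.

The *standard test* of depth $d$ passes $v$ when $\Lambda_v^d\ge Q^{3d}$.

Mistakes near the root are costly, so the lookahead there is deep. This is affordable because few network segments lie near the root.

## 3 Convergence in Linear Expected Time

We first show that a small score rarely occurs together with a large network.

**Theorem 3.** *Let $f_v$ be a fixed function of $(y_v,S_v)$. Let $g_v$ be a fixed function of these variables on the first $n$ levels of the subtree of $v$. Put*
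$$X_l=\sum_{v\in T^l}f_v+\sum_{v\in T,\,|v|=l}g_v,\qquad a=Eg+\frac{Ef}{m-1}.$$
*If $a>0$, then for all $l\ge0$ and $x\ge0$,*
$$E\big[\,|T^{l+n+1}|\,;\ X_l\le x\big]\le A(m^{l/2}+x).$$
*Here $A$ is bounded by a fixed polynomial in $\|f\|_2$, $\|g\|_2$, $1/a$, $m^n$, $Q$ and $1/(m-1)$.*

Proof. Since $Z_l-1=\sum_{v\in T^l}(|S_v|-1)$,
$$X_l-aZ_l=\sum_{v\in T^l}\Big(f_v-Ef\,\frac{|S_v|-1}{m-1}\Big)+\sum_{v\in T,\,|v|=l}(g_v-Eg)-\frac{Ef}{m-1}.$$
Revealing the network level by level shows that the summands are centred and orthogonal. Hence $E|X_l-aZ_l|\le A_1m^{l/2}$.

The size $|T^{l+n+1}|$ has the same form as $X_l$, with $f=1$ and $g=|T^{n+1}|$. Let $a'$ be its coefficient. On the event $X_l\le x$,
$$|T^{l+n+1}|\le\big||T^{l+n+1}|-a'Z_l\big|+\frac{a'}a\big(x+|X_l-aZ_l|\big).$$
Take expectations. By (1), all constants have the stated form. ∎

Next we pass from one test to the whole search.

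**Theorem 4.** *Let $N\ge h_0$. Suppose that, for each $d\ge h_0$, the test of depth $d$ has the following properties.*

- *It costs at most $\gamma^d$, where $\gamma>1$ and $\gamma^\alpha\le\sqrt m$.*
- *Off the network, it passes with probability at most $Q^{-3d}$.*
- *At the root of a network, its failure is contained in an event $\mathcal E_d$ with $E[|T^{d+1}|;\mathcal E_d]\le Am^{d/2}$. This event is determined by $T^{d+1}$ and the first $d$ levels of observations.*

*Call a segment of $T^N$ lost if it lies in the subtree of a network segment of some height $h\ge h_0$ at which $\mathcal E_{d(h)}$ occurs. Then*
$$E|G\setminus T|\le3Q^{-2h_0}V_N,\qquad E(\text{number lost})\le A'm^{-h_0/2}V_N,\qquad E(\text{cost})\le A'\gamma^{h_0}V_N,$$
*where $A'$ is bounded by a fixed polynomial in $A$, $Q$, $1/\alpha$ and $1/(m-1)$.*

Proof. Condition on $T$. Let $w\notin T$ have height at least $h_0$, and let $w_1,\dots,w_j=w$ be the part of its path outside $T$. Select the test at $w_1$. Then select the test at the first $w_i$ beyond the levels used by that test, and continue in this way.

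The selected tests use disjoint observations, and their depths sum to at least $\max(j,h_0)$. Hence $P\{w\in G\mid T\}\le Q^{-3\max(j,h_0)}$. The expected number of false segments of $G$ with a given last network ancestor is therefore at most
$$\sum_{j\ge1}Q^jQ^{-3\max(j,h_0)}\le3Q^{-2h_0}<1 .$$
This proves the first bound.

Each segment of $G$ causes at most $Q$ tests. Charge them to the segment itself if it is in $T$, and otherwise to its last network ancestor. On average there are $m^{N-h}$ network segments of height $h$, and $d(h)$ is nondecreasing. Including the test at the root, the expected cost is at most
$$3Q\sum_{h=h_0}^Nm^{N-h}\gamma^{d(h)}\le3Q\gamma^{h_0}m^{N-h_0}\sum_{i\ge0}m^{-i/2}.$$
Since $V_N\ge m^{N-1}$, this proves the third bound.

Finally, given $T^{d+1}$, the later growth of the network is independent of $\mathcal E_d$. So for $h\ge d$,
$$E[|T^h|;\mathcal E_d]\le Am^{d/2}(1+V_{h-d})\le\frac{A\,m^{h+1-d/2}}{m-1}.$$
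The expected number of lost segments is thus at most $\frac{Am^{N+1}}{m-1}\sum_{h\ge h_0}m^{-d(h)/2}$. The sum is at most $m^{(1-h_0)/2}/(1-m^{-\alpha/2})$, which proves the second bound. ∎

We can now prove the main result on complexity.

**Theorem 5.** *Suppose $K^*>0$. There are constants $C,c$, depending only on the ensemble, with the following property. For each $\epsilon\in(0,1/2)$ there is $h_0\le C\log(1/\epsilon)$ such that, for all $N\ge h_0$, one can compute a set $G$ and numbers $q(v)$ in expected time at most $C\epsilon^{-c}V_N$, with:*

*(a) $E|G\setminus T|\le\epsilon\,E|G\cap T|$;*

*(b) on average, at most $\epsilon V_N$ segments of $T^N$ are more than $h_0$ steps from $G\cap T$;*

*(c) $E\sum_{|v|<N}|q(v)-\mu(v)|\le\epsilon V_N$.*

*Only the nonzero values $q(v)$ are listed.*

Proof. Use the standard test. Off the network $E_0\Lambda^d=1$, so it passes with probability at most $Q^{-3d}$. By (2), its cost is at most $\gamma^d$ for a constant $\gamma$, and we choose $\alpha$ accordingly.

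Fix $n$ with $K_n>0$, and apply Theorem 3 with $f=\xi$ and $g=\log\Lambda^n$. Then $a=m^nK_n/(m-1)>0$, and iterating (3) gives $\log\Lambda^{l+n}\ge X_l$. Consequently
$$E\big[\,|T^{d+1}|\,;\ \Lambda^d<Q^{3d}\big]\le Cm^{d/2}\qquad(d\ge n). \tag{4}$$
So Theorem 4 applies for $h_0\ge n$, with $\mathcal E_d$ the failure event.

A network segment that is not lost is either in $G$, or in the subtree of a segment of $G\cap T$ of height $h_0$. This gives (b) once $A'm^{-h_0/2}\le\epsilon$. Such a subtree has fewer than $Q^{h_0}$ segments, so $E|G\cap T|\ge V_NQ^{-h_0}/2$. This gives (a) once $6Q^{-h_0}\le\epsilon$.

For (c), put $q=1$ on $G$. Below each $u\in G$ of height $h_0$, compute
$$q(v)=P(v\in T\mid u\in T,\ \text{observations in the subtree of }u)$$
by the sum-product algorithm. This costs the same order as the test at $u$. Put $q=0$ elsewhere.

Let $\tilde\mu(v)$ be the probability that $v\in T$, given both $Y$ and the part of $T$ at heights at least $h_0$. The functions $q$ and $\tilde\mu$ differ in only two ways.

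- Each false segment of $G$ contributes at most $Q^{h_0}$ to $\sum|q-\tilde\mu|$.
- The function $q$ omits the $\tilde\mu$-mass in the subtrees of network segments that fail their tests. The expectation of this mass is the expected number of lost segments.

Hence $E\sum|q-\tilde\mu|\le(3Q^{-h_0}+A'm^{-h_0/2})V_N$. Since $\mu=E[\tilde\mu\mid Y]$ and $q$ is a function of $Y$, Jensen's inequality gives the same bound with $\mu$ in place of $\tilde\mu$. A choice $h_0=O(\log(1/\epsilon))$ meets all the requirements. ∎

By Theorems 1 and 5, any proof that the evidence diverges yields a linear-time algorithm. Here is an application.

**Theorem 6.** *Let $\rho=\sum_iP(i\in S)^2$, where $S\sim\pi$. If $\rho\ge1$, then $K^*>0$ for every pair $P_{on}\ne P_{off}$. If $\rho<1$, then $K^*=0$ whenever $\chi^2=E_0(L-1)^2$ is small enough.*

Proof. Put $W=\sum_{|v|<N}P(v\in T)(L(y_v)-1)$ and
$$R_N=\sum_{|v|<N}P(v\in T)^2=\sum_{n<N}\rho^n.$$
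Then $EW=\chi^2R_N$, and Hoeffding's lemma gives $\log E_0e^{tW}\le Ct^2R_N$. For small $t>0$, the variational inequality for the divergence gives
$$D_N\ge tEW-\log E_0e^{tW}\ge cR_N .$$
This diverges when $\rho\ge1$.

Now let $T'$ be an independent copy of $T$. By Jensen's inequality,
$$e^{D_N}\le E_0(\Lambda^N)^2\le E(1+\chi^2)^{|T\cap T'|}.$$
The intersection is a branching process with bounded offspring and mean $\rho$. When $\rho<1$, its total size has a finite exponential moment. ∎

For example, suppose every segment continues in two of four directions, chosen uniformly. Then $\rho=1$. However weak the cue, the network can be traced in expected time $O(2^N)$ in a tree with on the order of $4^N$ segments. This holds even though $K$ may be close to $-\log6$.

## 4 Stochastic Grammars

Width, curvature and object parts can be represented by giving each segment one of finitely many *types*. We assume that a segment's type is determined by its direction and the type of its parent. The distributions $\pi$ and $P_{on}\ne P_{off}$ may depend on the type.

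**Theorem 7.** *Suppose the matrix of mean offspring numbers by type is irreducible, with Perron eigenvalue $m>1$. Then either $D_N$ is bounded and the conclusion of Theorem 2 holds, or $D_N\to\infty$ and the conclusion of Theorem 5 holds.*

Proof. Let $r>0$ be the right Perron vector, and put $\tilde Z_l=\sum_{v\in T,|v|=l}r(v)$. Then $\tilde Z_l/m^l$ is a martingale bounded in $L^2$. So $EZ_l=\Theta(m^l)$ and $E|T^N|^2=O(V_N^2)$ for every root type. If $D_N$ is bounded, the proof of Theorem 2 applies, using Berry–Esseen for independent summands.

Otherwise, (3) and irreducibility show that $D_N\to\infty$ for every root type. The variable $\Delta_v=\sum_{i\in S_v}r(vi)-r(v)$ has mean $(m-1)r(v)>0$, and $\sum_{v\in T^l}\Delta_v=\tilde Z_l-\tilde Z_0$.

Choose $a_0>0$ so that $\xi_v+a_0\Delta_v$ and $a_0\Delta_v-1$ have nonnegative means for every type. Then choose $n$ so that $D_n\ge(a_0+1)r$ for every type. Centring as in Theorem 3 gives
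$$\log\Lambda^{l+n}\ge\tilde Z_l+e_l,\qquad|T^{l+n+1}|\le C\tilde Z_l+e_l',$$
where $e_l$ and $e_l'$ are sums of centred orthogonal terms with $L^1$ norms $O(m^{l/2})$. This yields (4) for every type. The proofs of Theorems 4 and 5 then apply, with the mean generation sizes changed by bounded factors. ∎

## 5 Rare Forks

We return to one type and let the network approach a single road. Fix a strictly positive law $p$ on the $Q$ directions. For each $j\in\{0,2,\dots,Q\}$, fix a rate $\beta_j\ge0$ and a law on $j$-element sets of directions. Put $B=\sum_j\beta_j$.

With probability $b\beta_j$, a network segment has $j$ children, placed according to the corresponding law. With probability $1-Bb$ it has one child, with direction drawn from $p$. Define
$$\Phi(z)=\sum_j\beta_j(z^j-z),\qquad c_\Phi=\inf_{z>1}\frac{d}{dz}\sqrt{2z\,\Phi(z)} . \tag{5}$$
We assume $\Phi'(1)>0$, so that $m=1+b\Phi'(1)>1$.

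Let $b\to0$. The laws $P_{on},P_{off}$ may vary with $b$, but they converge to distinct, strictly positive limits on a fixed alphabet. The reward of a single road is $\xi^\circ=\log(p(t)L(y))$, with $t\sim p$ and $y\sim P_{on}$ independent. Let $K^\circ$ be its mean and $\sigma^2>0$ its limiting variance. Note that $K=K^\circ+O(b\log(1/b))$. From now on, constants do not depend on $b$.

### 5.1 Location of the Transition

**Theorem 8.** *Suppose $K^\circ/(\sigma\sqrt b)\to-k$, where $-\infty\le k\le\infty$. For all small $b$, we have $K^*>0$ if $k<c_\Phi$, and $K^*=0$ if $k>c_\Phi$.*

*For two-way forks of probability $b$ and no dead ends, $c_\Phi=\sqrt6$.*

Proof. Call weights $\eta_v=\eta(y_v,S_v)$ *admissible* if $\eta_v=\xi_v^\circ+O(b)$ when $|S_v|=1$, and $\eta_v=O(\log(1/b))$ otherwise. Let $M^n$ be the largest total weight of a subtree of $T^n$ that contains the root, with the empty subtree also allowed. Then
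$$M^0_v=0,\qquad M_v^{n+1}=\Big(\eta_v+\sum_{i\in S_v}M^n_{vi}\Big)^+. \tag{6}$$
Theorem A.1 determines when $M^n$ stays bounded. We compare the likelihood ratio with $M^n$, using one admissible choice of weights for each direction.

*The case $k<c_\Phi$.* If $k=-\infty$ then $K>0$, so suppose $k$ is finite. Define a statistic that may abandon any branch:
$$U_v^0=1,\qquad U_v^{n+1}=b+(1-b)L(y_v)\sum_S\pi(S)\prod_{i\in S}U^n_{vi}. \tag{7}$$
Since $E_0U^n=1$, we have $E\log U^n\le D_n$. Keep either the term $b$ or the term $S=S_v$ in (7). By induction, $\log(U^n/b)\ge M^n$ for the admissible weights
$$\eta_v=\xi_v+\log(1-b)+(|S_v|-1)\log b. \tag{8}$$
Take $n=\lceil b^{-1}\log(1/b)\rceil$. Theorem A.1 gives $\sqrt b\,EM^n\to\infty$, so $\sqrt b\,D_n\to\infty$. But $K/(m-1)=O(b^{-1/2})$. Hence $K_n>0$ for small $b$.

*The case $k>c_\Phi$.* Let $T'$ be an independent copy of the network. Average $\Lambda^N$ over the observations outside $T$, and sum over the possible intersections of $T'$ with $T^N$. This gives
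$$E[\Lambda^N\mid T,(y_v)_{v\in T}]\le\sum_{\tau}P(\tau\subset T')\prod_{v\in\tau}L(y_v), \tag{9}$$
where $\tau$ ranges over the finite subtrees of $T$ containing the root. Let $\partial\tau$ be the set of segments of $T\setminus\tau$ whose parent is in $\tau$. Then
$$|\partial\tau|=1+\sum_{v\in\tau}(|S_v|-1).$$

Put $\zeta_v=\log\{L(y_v)(p(t)+Bb)\}$ if $S_v=\{t\}$, and $\zeta_v=\log L(y_v)$ otherwise. The probability $P(\tau\subset T')$ factors over the segments of $\tau$. With $C_0=1/\min p$, the summand in (9) is therefore at most
$$C_0^{|\partial\tau|}\exp\sum_{v\in\tau}\zeta_v=(1-b)^{|\tau|}b^{|\partial\tau|}\cdot\frac{C_0}b\exp\sum_{v\in\tau}\eta_v ,$$
where the weights
$$\eta_v=\zeta_v-\log(1-b)+(|S_v|-1)\log(C_0/b)$$
are again admissible.

If each segment of $T$ is deleted independently with probability $b$, the root's cluster equals $\tau$ with probability $(1-b)^{|\tau|}b^{|\partial\tau|}$. These numbers sum to at most one. So (9) is at most $(C_0/b)\exp(\sup_nM^n)$, which is almost surely finite by Theorem A.1. When $k=\infty$, we first add a nonnegative constant to the weights so as to make $k$ finite and larger than $c_\Phi$.

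Thus $\Lambda^N$ is bounded in probability. If $K^*$ were positive, then (4), (1) and Cauchy–Schwarz would give $\liminf_dP\{\Lambda^d\ge Q^{3d}\}>0$. Hence $K^*=0$.

Finally, for $\Phi(z)=z^2-z$, put $z=1+u^2/2$. The derivative in (5) becomes $1/u+3u/2$, whose minimum is $\sqrt6$. ∎

Forks change the mean reward by only $O(b\log(1/b))$, yet they move the transition by order $\sqrt b$.

### 5.2 The Cost per Segment

Consider algorithms that, for all large $N$, read on average at least $V_N/2$ network segments. Let $\mathcal C(b)$ be the infimum, over these algorithms, of
$$\limsup_{N\to\infty}\ E(\text{number of reads})/V_N .$$
An algorithm that lists half the network can also read its list, so lower bounds on $\mathcal C(b)$ apply to its running time.

**Theorem 9.** *Suppose $K^\circ/(\sigma\sqrt b)\to-k$ with $-\infty<k<c_\Phi$. Then*
$$\log\mathcal C(b)=\Theta\big(b^{-1/2}\log(1/b)\big).$$

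The proof is in Appendix B. The lower bound comes from long stretches with no fork and poor responses. The upper bound applies Theorem 4 to a pruned version of (7).

## 6 Conclusion

For supercritical road networks in a tree, the ensembles that permit recovery are exactly those that permit search in linear expected time. The order parameter is the evidence per segment, and it can be positive when the mean reward of the true network is negative. For rare forks, the transition depends to leading order only on the mean and variance of the single-road reward and on the branching rates.

We do not have a closed form for $K^*$ at a fixed fork probability. Critical networks, in which forks and dead ends balance, are not covered. Neither are networks on an image lattice, where different branches can meet.

## Appendix A: The Best Subtree

**Theorem A.1.** *Let the network be as in Section (5), and let $M^n$ be given by (6). Suppose $|\eta|=O(\log(1/b))$. Suppose also that, given $|S|=1$, the weight $\eta$ is uniformly bounded, with mean $-(k+o(1))\sigma\sqrt b$ and variance $\sigma^2+o(1)$, where $k$ is finite.*

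*(i) If $k>c_\Phi$, then $\sup_nM^n<\infty$ almost surely for small $b$.*

*(ii) If $k<c_\Phi$ and $n=n(b)$ satisfies $nb\to\infty$, then $\sqrt b\,EM^n\to\infty$.*

Proof. Put $\Psi(s,z)=E[e^{s\eta}z^{|S|}]$ and $s=t\sqrt b/\sigma$. For fixed $t$, and uniformly for bounded $z\ge0$, Taylor expansion gives
$$\begin{aligned}\Psi&=z+b\{(t^2/2-kt)z+\Phi(z)\}+o(b),\\ \Psi_z&=1+b\{t^2/2-kt+\Phi'(z)\}+o(b),\\ \Psi-s\Psi_s&=z+b\{\Phi(z)-t^2z/2\}+o(b).\end{aligned}\tag{10}$$
For $z>1$ and $u=\sqrt{2\Phi(z)/z}$, we also have
$$\frac d{dz}\sqrt{2z\Phi(z)}=\frac u2+\frac{\Phi'(z)}u. \tag{11}$$

Let $F_n(s)=Ee^{sM^n}$. At the root, put $W_n=\eta+\sum_{i\in S}M_i^n$. Then $W_n^+=M^{n+1}\ge M^n\ge0$, and
$$\Psi(s,F_n(s))=Ee^{sW_n}=F_{n+1}(s)-E(1-e^{-sW_n^-}). \tag{12}$$

*Part (i).* By (12),
$$\frac{\Psi(s,F_n(s))-F_n(s)}s=E\int_{M^n}^{M^{n+1}}e^{sx}dx-E\int_{-W_n^-}^0e^{sx}dx .$$
The right side is nondecreasing in $s$. Differentiating the left side for $s>0$ therefore gives
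$$s\Psi_s+s(\Psi_z-1)F_n'\ge\Psi-F_n .$$
Since $F_n'\ge0$, the value $z=F_n(s)$ cannot satisfy both
$$\Psi_z(s,z)\le1\quad\text{and}\quad\Psi(s,z)-s\Psi_s(s,z)>z. \tag{13}$$

Choose $z_0>1$ at which (11) is less than $k$, and take $t$ slightly below the corresponding $u$. Then
$$t^2/2-kt+\Phi'(z)<0\quad\text{and}\quad\Phi(z)>t^2z/2$$
throughout a closed interval $I\subset(1,\infty)$ around $z_0$. By (10), for small $b$ condition (13) holds throughout $I$. So $F_n(s)\notin I$ for every $n$.

Now $F_0(s)=1$. While $F_n(s)\le z_0$, we have
$$F_{n+1}(s)\le e^{s\max|\eta|}E\big[F_n(s)^{|S|}\big]=F_n(s)+o(1),$$
uniformly in $n$. For small $b$ the sequence cannot jump over $I$. Hence $F_n(s)\le z_0$ for all $n$, and (i) follows by monotone convergence.

*Part (ii).* Suppose instead that $EM^n=O(b^{-1/2})$ along a sequence $b\to0$. Since $nb\to\infty$, some $j=j(b)<n$ has $E(M^{j+1}-M^j)=o(\sqrt b)$. Moreover,
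$$EW_j^-=E(M^{j+1}-M^j)-E\eta-(m-1)EM^j=O(\sqrt b).$$
Pass to a subsequence on which $EW_j^-/(\sigma\sqrt b)\to\lambda\ge0$ and $\sqrt b\,M^j/\sigma$ converges in law to a finite variable $M\ge0$. Put $F(t)=Ee^{tM}$.

For $t\le0$ we have $F_{j+1}(s)-F_j(s)=o(b)$. Since $W_j^-\le|\eta|$, we also have $E(1-e^{-sW_j^-})=b\lambda t+o(b)$. Equations (10) and (12) now give
$$\Gamma(t,F(t))=0,\qquad\text{where }\Gamma(t,z)=(t^2/2-kt)z+\Phi(z)+\lambda t. \tag{14}$$

We use Landau's theorem (Widder 1941, Chapter II). It states that if $t_*=\sup\{t:F(t)<\infty\}$ is finite, then $F$ has no analytic continuation to a neighbourhood of $t_*$.

Since $\Gamma_z(0,1)=\Phi'(1)>0$, the implicit function theorem continues $F$ analytically through zero. So $t_*>0$, and (14) holds on $[0,t_*)$. On this interval $F\ge1$, and therefore $\Phi(F)\ge0$. Equation (14) then implies $t_*\le2k$ and $\Phi(F)/F\le k^2/2$. The polynomial $\Phi$ has degree at least two, so $F$ has a finite limit at $t_*$.

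The derivative $\Gamma_z(t,F(t))$ must vanish at $t_*$, since otherwise the implicit function theorem would continue $F$ further. Let $t_1\in(0,t_*]$ be its first zero, and put $z=F(t_1)$.

On $[0,t_1)$ we have $\Gamma_t=-\Gamma_zF'\le0$. So at $(t_1,z)$ we have $\Gamma_z=0$ and $t_1\Gamma_t-\Gamma\le0$. These two relations read
$$k=\frac{t_1}2+\frac{\Phi'(z)}{t_1},\qquad\frac{t_1^2z}2\le\Phi(z).$$
Thus $z>1$ and $t_1\le u$. Convexity gives $\Phi(z)\le z\Phi'(z)$, so $u^2\le2\Phi'(z)$. The function $t/2+\Phi'(z)/t$ therefore decreases on $(0,u]$. By (11), $k\ge c_\Phi$, a contradiction. ∎

## Appendix B: Proof of Theorem 9

**Lower bound.** For a small constant $\delta>0$, put
$$J=\lfloor\delta\log(1/b)\rfloor,\qquad\ell=J\lfloor1/b\rfloor,\qquad r=J/\sqrt b .$$
A *barrier* is a chain $u_0,\dots,u_\ell$ in $T^N$ such that each $u_{i+1}$ is the only network child of $u_i$, and $\sum_{i<\ell}\xi_{u_i}<-r$. It is *crossed* if the algorithm reads any observation in the subtree of $u_\ell$.

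We first show that most of the network lies below barriers. Weighting each network path of length $n$ by $m^{-n}$ gives a probability law with i.i.d. steps. Under this law a step has no fork with probability $(1-Bb)/m=1-O(b)$, and its reward is then $\xi^\circ+O(b)$.

By the central limit theorem, $\lfloor1/b\rfloor$ steps have no fork and total reward below $-1/\sqrt b$ with probability at least some $c_0>0$. For small $\delta$, a given stretch of $\ell$ steps is therefore a barrier with probability at least $c_0^J\ge b^{1/8}$.

Let $h_1=\lceil b^{-5/4}\rceil$ and $N\ge h_1$. At least $b^{-1/5}$ disjoint stretches fit between heights $h_1/2$ and $h_1$. The heights below $h_1/2$ hold $(1-o(1))V_N$ network segments on average. Hence, in expectation, all but $o(V_N)$ segments of $T^N$ lie below a barrier starting at height at most $h_1$. These estimates hold as $b\to0$, uniformly in $N\ge h_1$.

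Next we bound the crossings. Condition on $v\in T$, on the observations outside its subtree, and on the algorithm's random bits. For a segment $u$ lying $\ell$ levels below $v$, put
$$w(u)=\prod_{i<\ell}\pi(\{t_i\})L(y_{u_i}),$$
where $u_i$ and $t_i$ are the segments and directions on the path from $v$ to $u$.

Let $\mathcal A_u$ be the event that one of the first $e^{r/2}$ reads in the subtree of $v$ falls in the subtree of $u$. This event does not depend on the observations in the subtree of $u$. The probability that a barrier runs from $v$ to $u$ and $\mathcal A_u$ occurs is therefore
$$E_0\big[w(u);\ w(u)<e^{-r},\ \mathcal A_u\big].$$
At most $e^{r/2}$ of the events $\mathcal A_u$ occur together, so these probabilities sum to at most $e^{-r/2}$.

Let $R$ be the expected number of reads. On average, at most $e^{-r/2}R$ segments at depth $j$ receive more than $e^{r/2}$ reads in their subtrees. Each segment starts at most one barrier. So the expected number of crossed barriers starting at depth $j$ is at most $e^{-r/2}(m^j+R)$.

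Whether a barrier is crossed is independent of the network below it, which has expected size at most $V_{N-j}$. Summing over $j\ge N-h_1$, and using $m^jV_{N-j}\le V_N$, gives
$$V_N/2\le o(V_N)+h_1e^{-r/2}(V_N+V_{h_1}R).$$
Since $\log(h_1V_{h_1})=O(b^{-1/4})=o(r)$, we obtain $R\ge e^{r/3}V_N$ for small $b$.

**Upper bound.** Here cost means the number of reads. We write $\mathrm{poly}$ for a quantity bounded by a fixed power of $1/b$. Put $n=\lceil b^{-1}\log(1/b)\rceil$. For $d\ge n$ we construct a test of depth $d$, with $r=C_1\sqrt b\,d$ for a large constant $C_1$.

Give the tested segment score zero. A step from $u$ in direction $t$ adds $\log(p(t)L(y_u))$ to the score. The test proceeds as follows.

1. Within $d$ levels, read each segment whose score, and whose ancestors' scores, lie in $[-r,r]$.
2. Abort and fail if this requires more than $e^{3r}$ reads.
3. Otherwise evaluate (7) with the value $b$ at every unread segment. Pass if the result $\tilde U$ is at least $Q^{3d}$.

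Since $\tilde U\le U^d$, the test passes off the network with probability at most $Q^{-3d}$. Its cost is at most $\gamma^d$, where $\gamma=e^{3C_1\sqrt b}$.

Now apply it at the root of a network. Because $K^\circ=O(\sqrt b)$,
$$E\sum_{t\in S}\big(p(t)L(y)\big)^{\pm\sqrt b}=1+O(b).$$
So the probability that some score in $T^d$ leaves $[-r,r]$ is at most $2d\,e^{Cbd-\sqrt b\,r}$. For large $C_1$ this is at most $\mathrm{poly}\cdot m^{-d}$.

Consider the false branches leaving a network segment of score at most $r$. At each level, their exponentiated scores have expected sum at most $Ce^r$. Hence the expected number of reads is at most $Cd\,e^{2r}V_d$. By Markov's inequality, for small $b$ the test aborts with probability at most $m^{-d}$.

If neither of these events occurs, all of $T^d$ is read. Then $\log(\tilde U/b)\ge M^d$ for the weights (8). Let $\mathcal E_d$ be the union of the two events with
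$$\{M^d\le3d\log Q+\log(1/b)\}.$$
This event contains the failure of the test.

By (1) and Cauchy–Schwarz, the first two events contribute at most $\mathrm{poly}\cdot m^{d/2}$ to $E[|T^{d+1}|;\mathcal E_d]$. For the third, apply Theorem 3 with $f=\eta$ and $g=M^n$. We have $M^{l+n}\ge X_l$ by (6), and $a\ge1$ for small $b$ by Theorem A.1(ii). The quantities $m^n$, $\|f\|_2$ and $\|g\|_2$ are all $\mathrm{poly}$. Therefore
$$E[|T^{d+1}|;\mathcal E_d]\le\mathrm{poly}\cdot m^{d/2}.$$

Apply Theorem 4 with $\alpha=c\sqrt b$, for $c$ small enough that $\gamma^\alpha\le\sqrt m$, and with $h_0=\lceil C_2b^{-1}\log(1/b)\rceil$. Every network segment that is not lost is read. For large $C_2$, the expected number lost is at most $\mathrm{poly}\cdot m^{-h_0/2}V_N\le V_N/2$. The expected number of reads is at most
$$\mathrm{poly}\cdot\gamma^{h_0}V_N=\exp\{O(b^{-1/2}\log(1/b))\}\,V_N .\qquad∎$$
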